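# Convergence of Alternating Gradient Methods with Many Players: Stein–Rosenberg in Reverse

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum games, alternating (Gauss–Seidel) gradient updates tend to beat simultaneous (Jacobi) ones. We prove that the worst-case comparison is reversed with three or more players, and we determine by how much. We treat all stationary linear multi-step methods that use one gradient per player and round. For $n\ge3$ players and large condition number $\kappa$, the optimal alternating method needs $\Theta(\kappa\log n)$ rounds per digit of accuracy in potential games and in zero-sum network games, and $\Theta(\kappa\log\kappa\log n)$ rounds in monotone games. Simultaneous methods need $O(\sqrt\kappa)$, $O(\kappa)$ and $O(\kappa)$ rounds, respectively. Moreover, no fixed alternating method converges in all strongly monotone three-player games with a given Lipschitz constant, however small its step sizes. Our upper bounds hold for nonlinear, constrained games. They also reduce the dependence on the number of blocks from $n$ to $\log^2 n$ for cyclic coordinate descent on smooth convex functions, and from $\sqrt n$ to $\log n$ for cyclic methods on strongly monotone variational inequalities.

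## 1 Introduction

Many problems in machine learning involve several agents, or several blocks of parameters, each following its own gradient. Formally, player $i\in\{1,\dots,n\}$ chooses $z_i$ in a nonempty closed convex set $Z_i\subseteq\mathbb R^{d_i}$ and has a loss $f_i(z)$. With $F_i=\nabla_{z_i}f_i$ and $Z=\prod_iZ_i$, we seek an *equilibrium* $z^*\in Z$:

$$\langle F(z^*),z-z^*\rangle\ge0\qquad\forall z\in Z.\tag{1.1}$$

The players may move together (*Jacobi* updates) or take turns (*Gauss–Seidel*, or GS, updates). For certain linear systems, Stein & Rosenberg (1948) proved that taking turns is faster. Zhang & Yu (2020) asked for an analogue in games and obtained one for several multi-step methods on two-player bilinear zero-sum games. Later results for two-player convex-concave games also favour alternation (Zhang et al., 2022; Lee et al., 2024; Shugart et al., 2026). The Stein–Rosenberg theorem and the characteristic polynomial formula of Zhang & Yu both allow any number of blocks, so it is natural to ask what happens with more players.

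For many blocks, earlier work concerns particular algorithms. The bound of Beck & Tetruashvili (2013) for cyclic coordinate descent contains a factor $n$. For quadratic problems this can be replaced by $\log^2n$ (Oswald, 1994; Sun & Hong, 2015), and Sun & Ye (2021) give lower bounds for the same algorithm. For monotone problems, the CODER method of Song & Diakonikolas (2023) evaluates each partial gradient twice per round. Its rate depends on a constant that they bound by $\sqrt n$ times the Lipschitz constant. Bailey (2021) studies alternation in multi-agent zero-sum games, and Chen et al. (2016) show that ADMM can diverge with three blocks. We know of no earlier result on the best rate attainable by alternating methods as a class with many players.

We answer the many-player versions of the three questions of Zhang & Yu:

- Can a fixed alternating method converge in all strongly monotone games with a given Lipschitz constant?
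- What is the best rate when all step sizes, all momentum terms and the memory length can be tuned?
- Does the Stein–Rosenberg ordering survive?

**Contributions.** Tables 1 and 2 summarize §3 and §4. The first and third questions have negative answers, and we answer the second up to absolute constants. The lower bounds allow different coefficients for different players. The upper bounds rest on a triangular truncation inequality for nonlinear maps (Theorem 2.1). The optimal rate in monotone games is attained by a new method that keeps logarithmically many moving averages.

*Table 1: Dependence on the number of blocks for nonlinear problems. Here $L$ is the Lipschitz constant of $F$, and $L_i$ is that of $F_i$ in $z_i$.*

| Algorithm | Problem | Earlier bound | This paper |
|---|---|---|---|
| GS gradient descent, steps $1/L_i$ | smooth convex | factor $n$ | factor $\log^2n$ (Theorem 3.1) |
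| GS with the CODER correction | strongly monotone | constant $\sqrt n\,L$ | constant $L\log n$ (Theorem 3.2) |

*Table 2: Rounds per digit of the best stationary method, for $n\ge3$ and $\kappa\ge\max\{\kappa_0,\log n\}$, where $\kappa_0$ is an absolute constant. The Jacobi column is known.*

| Games | Jacobi | Gauss–Seidel | Optimal GS method |
|---|---|---|---|
| potential | $O(\sqrt\kappa)$ | $\Theta(\kappa\log n)$ | GD |
| zero-sum network | $O(\kappa)$ | $\Theta(\kappa\log n)$ | OGD |
| monotone | $O(\kappa)$ | $\Theta(\kappa\log\kappa\log n)$ | multi-anchor GD |

## 2 Preliminaries

Norms are Euclidean, and $\Pi$ is the projection onto $Z$, which acts on each block separately. Fix $0<\mu\le L$ and put

$$\kappa=L/\mu,\qquad \Lambda=\Lambda_n=1+\lceil\log_2n\rceil.$$

We study three classes of games, with arbitrary dimensions $d_i$.

- *Monotone games* $\mathcal M$: $F$ is $L$-Lipschitz and $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$. The equilibrium is then unique.
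- *Potential games* $\mathcal P\subset\mathcal M$: in addition, $F=\nabla f$.
- *Zero-sum network games* $\mathcal Z\subset\mathcal M$: in addition, $F_i(z)=\nabla h_i(z_i)+(Sz)_i$. Each $h_i$ is $\mu$-strongly convex and $L$-smooth, and $S=-S^\top$ has zero diagonal blocks and $\|S\|\le L$.

In the last class, every pair of players plays a bilinear zero-sum game, and each player has a regularizer.

In round $t$, player $i$ observes one partial gradient:

$$\text{J: }\ g_i^{(t)}=F_i(z^{(t-1)}),\qquad \text{GS: }\ g_i^{(t)}=F_i\big(z_1^{(t)},\dots,z_{i-1}^{(t)},z_i^{(t-1)},\dots,z_n^{(t-1)}\big).$$

For unconstrained games, a *$k$-step method* is a recursion with real coefficients,

$$z_i^{(t)}=\sum_{j=1}^kp_{ij}z_i^{(t-j)}-\sum_{j=1}^kq_{ij}g_i^{(t+1-j)},\qquad\sum_{j=1}^kp_{ij}=1,\tag{2.1}$$

started from arbitrary $z^{(1-k)},\dots,z^{(0)}$. This includes gradient descent, optimism, positive and negative momentum, and Nesterov's method with constant parameters. Define

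$$P_i(\lambda)=\lambda^k-\sum_jp_{ij}\lambda^{k-j},\qquad Q_i(\lambda)=\sum_jq_{ij}\lambda^{k-j},$$

and let $P,Q$ be the corresponding block diagonal matrices. Note that $P_i(1)=0$.

Let $\mathcal T(A)$ be the strictly lower block triangular part of $A$. If $F(z)=Az$ and $\lambda\neq0$, substitution shows that $z^{(t)}=\lambda^tv$ solves the GS recursion exactly when

$$\big[P(\lambda)+Q(\lambda)\big(A+(\lambda-1)\mathcal T(A)\big)\big]v=0.\tag{2.2}$$

This is the GS characteristic equation of Zhang & Yu (2020, Theorem 2.3). We call $\lambda$ a *root* if (2.2) has a solution $v\ne0$.

It is classical that $\|\mathcal T(A)\|=O(\log n)\|A\|$ (Kwapień & Pełczyński, 1970). Our first observation is that linearity is not needed (proof in Appendix A.1).

**Theorem 2.1 (Jacobi vs. Gauss–Seidel gradients).** *Let $F$ be $L$-Lipschitz on $Z$, let $z,z'\in Z$, and put $g_i=F_i(z'_1,\dots,z'_{i-1},z_i,\dots,z_n)$. Then*

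$$\|g-F(z)\|\le(\Lambda-1)L\|z'-z\|,\qquad\|g-F(z')\|\le\Lambda L\|z'-z\|.$$

*In particular, $\|\mathcal T(A)\|\le\Lambda\|A\|$ for every matrix $A$.*

Bounding each block separately would give $\sqrt n$ in place of $\Lambda$. Our proof uses the dyadic decomposition of Rademacher and Menshov, which also underlies the linear estimate of Oswald (1994). The order $\log n$ is optimal by Lemma B.2.

We use the following algorithms, with GS gradients unless stated otherwise.

**Gradient descent (GD).** With a step size $\alpha_i$ for each player,

$$z_i^{(t)}=\Pi_{Z_i}\big(z_i^{(t-1)}-\alpha_ig_i^{(t)}\big).$$

**Optimistic gradient descent (OGD).** With an optimism parameter $\beta$,

$$z^{(t)}=\Pi\big(z^{(t-1)}-\alpha[g^{(t)}+\beta(g^{(t)}-g^{(t-1)})]\big).$$

**Corrected GD.** This method uses the correction term of CODER. It needs a second gradient per round, so it is not of the form (2.1):

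$$z^{(t)}=\Pi\big(z^{(t-1)}-\alpha[g^{(t)}+F(z^{(t-1)})-g^{(t-1)}]\big).$$

**Multi-anchor GD.** Put $\omega_j=2^{-j}$ for $0\le j\le J$. The players keep moving averages $a_0,\dots,a_J$ of their own strategies, with $a_0^{(0)}=z^{(0)}$, and update

$$z^{(t)}=\Pi\left(\frac{\sum_j\omega_ja_j^{(t-1)}-\alpha g^{(t)}}{\sum_j\omega_j}\right),\qquad a_j^{(t)}=(1-\omega_j)a_j^{(t-1)}+\omega_jz^{(t)}.\tag{2.3}$$

Without constraints this is a $(J+1)$-step method (Appendix A.2). Pulling the iterate towards slow copies of itself is familiar from Lookahead (Chavdarova et al., 2021). The weights in (2.3) are chosen to match our lower bound.

## 3 Conditions for convergence

Step sizes of order $1/(L\log n)$ suffice in potential games and in zero-sum network games. General monotone games behave differently. The proofs are in Appendix B. Initial strategies lie in $Z$ throughout.

**Theorem 3.1 (GD).** *Let $F=\nabla f$, where $f$ is convex and $L$-smooth and has a minimizer $z^*$ on $Z$. Let $F_i$ be $L_i$-Lipschitz in $z_i$, and let $0<\alpha_i\le1/L_i$. Put*

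$$\Gamma=\big(\alpha_{\min}^{-1/2}+\Lambda L\,\alpha_{\max}^{1/2}\big)^2,\qquad\delta_t=f(z^{(t)})-f(z^*).$$

*If every point of the initial sublevel set in $Z$ is within distance $R$ of a minimizer, then GS GD satisfies*

$$\delta_t\le\frac{\max\{\delta_0,4\Gamma R^2\}}{t+1}.$$

*If $f$ is $\mu$-strongly convex, then $\delta_t\le(1+\mu/\Gamma)^{-t}\delta_0$.*

The choice $\alpha_i=1/(\Lambda L)$ gives $\Gamma=4\Lambda L$. The usual choice $\alpha_i=1/L_i$ gives $\Gamma\le2L_{\max}+2\Lambda^2L^2/L_{\min}$, whereas the constant of Beck & Tetruashvili is of order $L_{\max}(1+nL^2/L_{\min}^2)$. The logarithmic dependence known for quadratics therefore holds for all smooth convex functions.

**Theorem 3.2 (OGD).** *The bound*

$$\|z^{(t)}-z^*\|^2\le3\,(1+\alpha\mu/2)^{-t}\big(\|z^{(0)}-z^*\|^2+\|z^{(0)}-z^{(-1)}\|^2\big)$$

*holds in each of the following cases:*

*(a) GS OGD on $\mathcal Z$, with $\beta=1/2$ and $\alpha=1/(6\Lambda L)$;*

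*(b) corrected GD on $\mathcal M$, with $\alpha=1/(6\Lambda L)$;*

*(c) Jacobi OGD on $\mathcal M$, with $\beta=1$ and $\alpha=1/(6L)$.*

Part (c) is known up to constants (e.g., Malitsky & Tam, 2020) and is included for comparison. It gives one Jacobi method that converges for every $\mu>0$. No GS method has this property.

**Theorem 3.3 (three players).** *Fix $n\ge3$, $L>0$ and any $k$-step method. There is a strongly monotone, $L$-Lipschitz game, with quadratic losses and $Z_i=\mathbb R^2$, on which the GS updates fail to converge to the equilibrium from some initialization. If $Q_i(1)\neq0$ for all $i$, the game can be chosen so that they diverge exponentially.*

Thus no fixed combination of small steps, optimism and momentum makes alternation safe. The method can instead be adapted to $\mu$, and it suffices to adapt the memory length while keeping the step size fixed.

**Theorem 3.4 (multi-anchor GD).** *Let $\alpha=1/(4000\Lambda L)$ and $J=\lceil\log_2(4000\Lambda\kappa)\rceil$. On every game in $\mathcal M$, the GS updates (2.3) satisfy*

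$$\|z^{(t)}-z^*\|\le13000\cdot2^J\Big(1-\frac{2^{-J}}{8(J+1)}\Big)^t\max_j\|a_j^{(0)}-z^*\|.$$

We have not optimized the numerical constants.

## 4 Optimal exponents of linear convergence

Fix a $k$-step GS method and a class $\mathcal C$. Let $r$ be the supremum of $\limsup_t\|z^{(t)}-z^*\|^{1/t}$ over all unconstrained games in $\mathcal C$ and all initializations. We measure the number of rounds per digit by $\tau=1/(1-r)$, with $\tau=\infty$ if $r\ge1$. Let $\tau_*(\mathcal C)$ be the infimum of $\tau$ over all $k$ and all coefficients. These may depend on $n$, $L$, $\mu$ and the player. The proofs for this section are in Appendix C.

**Theorem 4.1 (GS optimal).** *There are absolute constants $c,C,\kappa_0>0$ such that, for all $n\ge3$ and $\kappa\ge\kappa_0$,*

$$c\,\kappa\log n\le\tau_*(\mathcal C)\le C\,\kappa\log n\qquad\text{for }\mathcal C\in\{\mathcal P,\mathcal Z\},$$

$$c\,\kappa\log\kappa\,\log n\le\tau_*(\mathcal M)\le C\,\kappa\log(\kappa\log n)\,\log n.$$

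*The lower bounds already hold for quadratic losses with $Z_i=\mathbb R^2$.*

Jacobi updates achieve $O(\sqrt\kappa)$ on $\mathcal P$ (Nesterov, 2004) and $O(\kappa)$ on $\mathcal M$ (Theorem 3.2). In all three classes, the best GS method is therefore slower than a two-step Jacobi method by an unbounded factor. For $\mathcal P$ and $\mathcal M$ this happens with exactly three players. In particular, no momentum scheme of the form (2.1) accelerates cyclic block gradient descent in the worst case.

With bounded memory, the gap in monotone games is polynomial.

**Theorem 4.2 (bounded memory).** *For every $k$ there is $c_k>0$ such that, for $n\ge3$ and $\kappa\ge\kappa_0$, every $k$-step GS method has $\tau\ge c_k\,\kappa^{1+1/(90k)}$ on $\mathcal M$.*

**Remark.** Informally, the factor $\log\kappa$ arises as follows. With three players, the term $(\lambda-1)\mathcal T(A)$ in (2.2) can feed a rotation of frequency $\theta$ at a rate proportional to $|\theta|$. A fixed method damps it only at a rate $O(\theta^2)$. Damping of order $|\theta|$ must therefore be supplied separately in every octave of frequencies, and every octave adds the same delay. Method (2.3) uses one anchor per octave.

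Lower bounds for stationary methods through characteristic roots appear in Arjevani et al. (2016) and, for simultaneous updates in games, in Azizian et al. (2020). Our argument is closer to the integral constraints of Bode in feedback theory.

**Remark.** Stationarity is essential to the comparison. Players who stand still in every second round can reproduce any Jacobi method at half speed. Stationary iterations are also the setting of Stein & Rosenberg and of Zhang & Yu.

## 5 Conclusions

We determined the optimal worst-case rates of stationary alternating gradient methods in three classes of games with at least three players. The number of players costs exactly one logarithmic factor, for nonlinear as well as linear games. Alternation also rules out acceleration in potential games and costs a further factor $\log\kappa$ in monotone games.

Our lower bounds use a fixed order of play, and nonlinear games with a random order remain to be understood. We also do not know whether the factor $\log\kappa$ is needed for nonlinear monotone games with two players, or what the exact exponent in Theorem 4.2 is.

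## References

Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

J. P. Bailey. $O(1/T)$ time-average convergence in a generalization of multiagent zero-sum games. arXiv:2110.02482, 2021.

A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 2013.

T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret and M. Jaggi. Taming GANs with Lookahead-Minmax. *ICLR*, 2021.

C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 2016.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

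J. Lee, H. Cho and C. Yun. Fundamental benefit of alternating updates in minimax optimization. *ICML*, 2024.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 2020.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.

H. Shugart, S. Wang and J. M. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.

C. Song and J. Diakonikolas. Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.*, 2023.

P. Stein and R. L. Rosenberg. On the solution of linear simultaneous equations by iteration. *J. London Math. Soc.*, 1948.

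R. Sun and M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. *NeurIPS*, 2015.

R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

Guodong Zhang, Y. Wang, L. Lessard and R. Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. *AISTATS*, 2022.

Guojun Zhang and Y. Yu. Convergence of gradient methods on bilinear zero-sum games. *ICLR*, 2020. arXiv:1908.05699.

## A Proofs in Section 2

### A.1 Proof of Theorem 2.1

For $0\le i<n$ let $y_i=(z'_1,\dots,z'_i,z_{i+1},\dots,z_n)\in Z$. Then $y_0=z$ and $g_{i+1}=F_{i+1}(y_i)$. Put $p=\lceil\log_2n\rceil$ and $[i]_l=2^l\lfloor i/2^l\rfloor$. Since $[i]_0=i$ and $[i]_p=0$,

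$$g-F(z)=\sum_{l=0}^{p-1}x^l,\qquad x^l_{i+1}=F_{i+1}(y_{[i]_l})-F_{i+1}(y_{[i]_{l+1}}).$$

Fix $l$ and group the indices $i$ by the value $b=[i]_{l+1}$. Within a group, each nonzero $x^l_{i+1}$ is block $i+1$ of the *same* vector $F(y_{b+2^l})-F(y_b)$. A group with a nonzero entry therefore contributes at most

$$L^2\|y_{b+2^l}-y_b\|^2=L^2\sum_{b<j\le b+2^l}\|z'_j-z_j\|^2$$

to $\|x^l\|^2$. These ranges of $j$ are disjoint for different groups, so $\|x^l\|\le L\|z'-z\|$.

Summing over $l$ proves the first inequality. The second follows from $\|F(z')-F(z)\|\le L\|z'-z\|$. For the last claim take $F=A$ and $z=0$, so that $g=\mathcal T(A)z'$. ∎

### A.2 Multi-anchor GD as a multi-step method

The vectors $d_j^{(t)}=z^{(t)}-a_j^{(t-1)}$ satisfy

$$d_j^{(t)}=(1-\omega_j)d_j^{(t-1)}+z^{(t)}-z^{(t-1)}.$$

Without constraints, (2.3) says that $y^{(t)}:=\sum_j\omega_jd_j^{(t)}+\alpha g^{(t)}$ vanishes. Apply $\prod_{j=1}^J(1-(1-\omega_j)\mathsf B)$, where $\mathsf B$ is the backward shift in time. This eliminates the $d_j$ and leaves a recursion in which $z$ appears only through consecutive differences. It has the form (2.1) with $k=J+1$.

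Conversely, take any solution of that recursion. We can choose $a_1^{(0)},\dots,a_J^{(0)}$ so that $y^{(1)}=\dots=y^{(J)}=0$, since this is a Vandermonde system with distinct nodes $1-\omega_j$. The recursion then gives $y^{(t)}=0$ for all $t$. Theorem 3.4 thus covers every initialization of the $(J+1)$-step method.

## B Proofs in Section 3

We write $N_Z$ for the normal cone of $Z$. In B.2 and B.4, time is a subscript and $\Delta_t=z_t-z_{t-1}$. For GS gradients, Theorem 2.1 gives

$$e_t:=g_t-F(z_t),\qquad\|e_t\|\le\Lambda L\|\Delta_t\|.\tag{B.1}$$

### B.1 Proof of Theorem 3.1: GD

Consider round $t$, from $z$ to $z'$, and put $E=\sum_i\|z_i'-z_i\|^2/\alpha_i$. The projection gives $\langle g_i,z_i'-z_i\rangle\le-\|z_i'-z_i\|^2/\alpha_i$. Applying the descent lemma to each block in turn yields $\delta_{t-1}-\delta_t\ge E/2$.

The vector $v$ with blocks $v_i=F_i(z')-g_i-(z_i'-z_i)/\alpha_i$ lies in $\nabla f(z')+N_Z(z')$. By Theorem 2.1,

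$$\|v\|\le\Lambda L\sqrt{\alpha_{\max}E}+\sqrt{E/\alpha_{\min}}=\sqrt{\Gamma E}.$$

Hence $\delta_{t-1}-\delta_t\ge\|v\|^2/(2\Gamma)$. Strong convexity gives $\|v\|^2\ge2\mu\delta_t$, which proves the linear rate.

Convexity alone gives $\delta_t\le R\|v\|$. Put $D=\max\{\delta_0,4\Gamma R^2\}$. If $\delta_t>D/(t+1)$ for some $t\ge1$, then

$$\delta_{t-1}>\frac D{t+1}+\frac{2D}{(t+1)^2}\ge\frac Dt.$$

The sublinear rate follows by induction. ∎

### B.2 Proof of Theorem 3.2: OGD

We use a variant of the Lyapunov argument of Malitsky & Tam (2020). Put $\zeta_t=z_t-z^*$.

**Lemma B.1.** *Let $K\ge\mu$ and $\alpha=1/(6K)$, and let $M$ be symmetric with $\|M\|\le K$. Suppose that $\|v_t\|\le K\|\Delta_t\|$ for $t\ge0$, and that for $t\ge1$*

$$z_t=\Pi\big(z_{t-1}-\alpha(b_t+M\Delta_t+v_t-v_{t-1})\big),\qquad\langle b_t,\zeta_t\rangle\ge\tfrac\mu2\|\zeta_t\|^2-K\|\Delta_t\|^2.$$

*Then the bound of Theorem 3.2 holds.*

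*Proof.* Let $W=I+\alpha M$ and

$$V_t=\|\zeta_t\|_W^2+2\alpha\langle v_t,\zeta_t\rangle+\tfrac16\|\Delta_t\|^2.$$

Then $\frac23\|\zeta_t\|^2\le V_t\le2(\|\zeta_t\|^2+\|\Delta_t\|^2)$. The projection gives $\langle W\Delta_t+\alpha(b_t+v_t-v_{t-1}),\zeta_t\rangle\le0$, which rearranges to

$$V_t-V_{t-1}\le-\|\Delta_t\|_W^2-2\alpha\langle b_t,\zeta_t\rangle+2\alpha\langle v_{t-1},\Delta_t\rangle+\tfrac16\big(\|\Delta_t\|^2-\|\Delta_{t-1}\|^2\big).$$

We have $W\succeq\frac56I$ and $2\alpha\langle v_{t-1},\Delta_t\rangle\le\frac16(\|\Delta_{t-1}\|^2+\|\Delta_t\|^2)$. Since $\alpha\mu\le\frac16$, it follows that

$$V_t-V_{t-1}\le-\alpha\mu\|\zeta_t\|^2-\tfrac16\|\Delta_t\|^2\le-\tfrac{\alpha\mu}2V_t.\qquad∎$$

For (a), let $D_t=(\nabla h_i(z_{t,i}))_i$ and $U=\mathcal T(S)^\top$. Then $S=U^\top-U$, and

$$g_t=D_{t-1}+Sz_t+U\Delta_t,\qquad e_t=D_{t-1}-D_t+U\Delta_t.$$

Direct substitution gives $\frac32g_t-\frac12g_{t-1}=b_t+M\Delta_t+v_t-v_{t-1}$, where

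$$b_t=Sz_t+\tfrac12(D_t+D_{t-1}),\qquad M=\tfrac12(U+U^\top),\qquad v_t=\tfrac12e_t.$$

Let $D_*=(\nabla h_i(z_i^*))_i$. Strong convexity gives $\langle D_t-D_*,\zeta_t\rangle\ge\mu\|\zeta_t\|^2$. Cocoercivity gives

$$\langle D_{t-1}-D_*,\zeta_t\rangle\ge\tfrac1L\|D_{t-1}-D_*\|^2-\|D_{t-1}-D_*\|\|\Delta_t\|\ge-\tfrac L4\|\Delta_t\|^2.$$

Together with (1.1), $\langle S\zeta_t,\zeta_t\rangle=0$ and Theorem 2.1, these inequalities verify the hypotheses of the lemma with $K=\Lambda L$.

For (b), take $b_t=F(z_t)$, $M=0$, $v_t=e_t$ and $K=\Lambda L$. For (c), take $b_t=F(z_t)$, $M=0$, $v_t=F(z_{t-1})-F(z_t)$ and $K=L$. ∎

### B.3 Proof of Theorem 3.3: three players

We first construct test games, which are used again in Appendix C. Rescaling $F$ and the $q_{ij}$, we may assume $L=4$.

Identify $\mathbb R^2$ with $\mathbb C$. A complex matrix $A$ with real diagonal defines a game with $F(z)=Az$, through the losses

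$$f_i(z)=\tfrac12A_{ii}|z_i|^2+\operatorname{Re}\sum_{j\ne i}\bar z_iA_{ij}z_j.$$

A root $\lambda$ of (2.2) gives a trajectory of this real game whose norm is proportional to $|\lambda|^t$.

We couple only the first $m$ players, where $3\le m\le n$ is odd. The others have $F_i=z_i$ and stay at zero. Put

$$u=\frac{(1,\dots,1)^\top}{\sqrt m},\qquad\ell(H)=u^*\mathcal T(H)u,\qquad\gamma=\frac1m\sum_{1\le p<m/2}\cot\frac{\pi p}m.$$

Comparison with an integral gives $\gamma\ge\frac1\pi\ln\frac1{\sin(\pi/m)}$. Hence $\gamma\ge c\Lambda_m$ for an absolute constant $c>0$.

**Lemma B.2.** *There are matrices $H_0,H_+,H_-\in\mathbb C^{m\times m}$, each satisfying $Hu=H^*u=0$, $\|H\|\le3$ and $\|Hx\|\ge\|x\|$ for $x\perp u$, such that:*

- *$H_0$ is skew-Hermitian with zero diagonal, and $\ell(H_0)=-\gamma$;*
- *$H_\pm$ are Hermitian positive semidefinite, and $\ell(H_\pm)=-(1-1/m)\pm\mathrm i\gamma$.*

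*Proof.* The circulant matrix $H_{jl}=\frac1m\sum_{p=1}^{m-1}h_pe^{2\pi\mathrm ip(j-l)/m}$ is normal. It has eigenvalue $0$ on $u$, and its other eigenvalues are $h_1,\dots,h_{m-1}$. For $w=e^{2\pi\mathrm ip/m}\ne1$ we have $\sum_{d=1}^{m-1}(m-d)w^d=-mw/(w-1)$. Therefore

$$\ell(H)=\frac1{2m}\sum_{p=1}^{m-1}h_p\Big(-1+\mathrm i\cot\frac{\pi p}m\Big).$$

Let $s_p=\operatorname{sign}\cot(\pi p/m)$. Take $h_p=\mathrm is_p$ for $H_0$ and $h_p=2\pm s_p$ for $H_\pm$. The claims follow from $\sum_ps_p=\sum_p\cot(\pi p/m)=0$. ∎

Let $H$ be one of these matrices and let $\|X\|\le1/2$. The compression of $H+X$ to $u^\perp$ has an inverse of norm at most $2$. Its Schur complement $\varphi(X)$ is a scalar that depends holomorphically on $X$, and

$$H+X\text{ is singular}\iff\varphi(X)=0,\qquad|\varphi(X)-u^*Xu|\le2\|X\|^2.\tag{B.2}$$

For $w\in\mathbb C$ define

$$B(w)=(\operatorname{Re}w)I+\mathrm i(\operatorname{Im}w)\frac{m\,uu^*-I}{m-1}.$$

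This matrix has real diagonal and Hermitian part $(\operatorname{Re}w)I$. It also satisfies $\|B(w)\|=|w|$ and $u^*B(w)u=w$.

**Lemma B.3.** *Let $H\in\{H_+,H_-\}$, let $D$ be a complex diagonal matrix, and let $s\in\mathbb C$ and $\delta>0$. Put $b=\|D\|+\Lambda_m|s|+\delta$ and $y=u^*Du+\ell(H)s$. If $101b^2\le\delta$, there is $w$ with $|w+y|\le\delta$ and $|w|\le1/2$ such that $D+A+s\mathcal T(A)$ is singular for $A=H+B(w)$.*

*Proof.* The hypothesis implies $b\le1/101$. On the disc $|w+y|\le\delta$ we have $|w|\le3b$, and the matrix

$$X(w)=D+B(w)+s\mathcal T(H+B(w))$$

has norm at most $7b$. By (B.2),

$$|\varphi(X(w))-y-w|\le3b^2+98b^2\le\delta.$$

The continuous map $w\mapsto w-\varphi(X(w))$ thus sends the disc into itself. By Brouwer's theorem it has a fixed point, at which $\varphi=0$. ∎

*Proof of Theorem 3.3.* If $Q_i(1)=0$ for some $i$, then $\lambda=1$ is a root for $A=I$. This gives a constant trajectory away from the equilibrium.

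Otherwise each $G_i=P_i/Q_i$ is holomorphic near $1$, with $G_i(1)=0$ and $G_i'(1)$ real. Take $m=3$ and $H=H_+$. For small $\theta>0$ let

$$\lambda=(1+\theta^2)e^{\mathrm i\theta},\qquad s=\lambda-1=\mathrm i\theta+O(\theta^2),\qquad D=\operatorname{diag}(G_i(\lambda)).$$

Then $\|D\|=O(\theta)$ and $\operatorname{Re}u^*Du=O(\theta^2)$, so $\operatorname{Re}y=-\gamma\theta+O(\theta^2)$. For small $\theta$, Lemma B.3 applies with $\delta=\gamma\theta/2$ and yields $w$ with $\operatorname{Re}w>0$. The game $A=H_++B(w)$ is strongly monotone and has norm at most $4$. It has the root $\lambda$, and $|\lambda|>1$. ∎

### B.4 Proof of Theorem 3.4: multi-anchor GD

We use a frequency-domain multiplier, in the manner of Zames & Falb (1968); see also Lessard et al. (2016). Put

$$\eta=2^{-J}\le\alpha\mu,\qquad\varepsilon=\frac{\eta}{8(J+1)},\qquad\rho=1-\varepsilon,\qquad R=\max_j\|a_{j,0}-z^*\|.$$

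By (2.3), there are $T_t\in F(z_t)+N_Z(z_t)$ such that

$$\sum_j\omega_j(z_t-a_{j,t-1})+\alpha(T_t+e_t)=0.\tag{B.3}$$

For $t\ge1$ let $\zeta_t=z_t-z^*$. For $t\le0$ set $\zeta_t=T_t=e_t=0$. Since $0\in F(z^*)+N_Z(z^*)$,

$$\langle T_t-T_{t'},\zeta_t-\zeta_{t'}\rangle\ge\mu\|\zeta_t-\zeta_{t'}\|^2\qquad\forall t,t'\in\mathbb Z.\tag{B.4}$$

**Step 1: reduction to decaying sequences.** Fix a horizon. After it, replace the trajectory by the solution of (B.3) with $e_t=0$, keeping the same anchor updates. This solution exists because each step is a strongly monotone Lipschitz variational inequality. The norm bound in (B.1) and the relations (B.3) and (B.4) remain valid.

Let $E_t=\sum_j\|a_{j,t}-z^*\|^2$ and $d_j=z_t-a_{j,t-1}$. After the horizon,

$$E_t-E_{t-1}=\sum_j\omega_j\big(2\langle d_j,\zeta_t\rangle-(2-\omega_j)\|d_j\|^2\big)\le-\eta\Big(\|\zeta_t\|^2+\sum_j\|d_j\|^2\Big)\le-4\varepsilon E_{t-1}.$$

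The last step uses $E_{t-1}\le2(J+1)\big(\|\zeta_t\|^2+\sum_j\|d_j\|^2\big)$. Since $1-4\varepsilon<\rho^2$, the sequences $\rho^{-t}\zeta_t$ and $\rho^{-t}T_t$ decay geometrically. The horizon is arbitrary, so it suffices to prove the bound for the modified trajectory.

For a sequence $v$, write $\hat v(\lambda)=\sum_tv_t\lambda^{-t}$. Let $\mathbb E$ denote the average over the circle $|\lambda|=\rho$. Parseval's identity gives $\|v\|_\rho^2:=\sum_t\rho^{-2t}\|v_t\|^2=\mathbb E\|\hat v\|^2$.

Put $s=\lambda-1$ and $x=|s|\in(0,2]$. Eliminating the anchors from (B.3) gives

$$G\hat\zeta+\alpha\hat T=\hat b-\alpha\hat e,\qquad G=\sum_j\frac{\omega_js}{s+\omega_j},\tag{B.5}$$

where $b_t=\sum_j\omega_j(1-\omega_j)^{t-1}(a_{j,0}-z^*)$ for $t\ge1$, and $b_t=0$ otherwise.

**Step 2: damping.** On the circle, $\operatorname{Re}s\ge-\varepsilon-x^2/2$ and $\omega_j/2\le|s+\omega_j|\le x+\omega_j$. Hence

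$$\operatorname{Re}\frac{\omega_js}{s+\omega_j}=\frac{\omega_j(x^2+\omega_j\operatorname{Re}s)}{|s+\omega_j|^2}\ge\frac{\omega_jx^2}{2(x+\omega_j)^2}-4\varepsilon.$$

If $x\ge\eta$, some $j$ satisfies $\omega_j\le x\le2\omega_j$, and for this $j$ the last fraction is at least $x/9$. In all cases, therefore, $\operatorname{Re}G\ge(x-\eta)/9-\eta/2$. This gives

$$\operatorname{Re}G+\alpha\mu\ge(x+\eta)/9.\tag{B.6}$$

**Step 3: the multiplier.** Let

$$\chi=\eta+\sum_{j=0}^J2^{-j}\big|1-\lambda^{-2^j}\big|^2.$$

Apply (B.4) with $t'=0$ and with $t'=t-2^j$. Summing with weights $\eta\rho^{-2t}$ and $2^{-j}\rho^{-2t}$, respectively, gives

$$\mathbb E\big[\chi\operatorname{Re}\langle\hat T,\hat\zeta\rangle\big]\ge\mu\,\mathbb E\big[\chi\|\hat\zeta\|^2\big].\tag{B.7}$$

We claim that

$$(x+\eta)/16\le\chi\le11(x+\eta).\tag{B.8}$$

For the upper bound, $\rho^{2^J}\ge1-\varepsilon/\eta\ge7/8$ implies $|1-\lambda^{-2^j}|\le\frac87\min\{2^jx,2\}$. Also, $\sum_j\min\{2^jx^2,4\cdot2^{-j}\}\le8x$, as one sees by splitting the sum at $2^j=2/x$.

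For the lower bound there are three cases.

- If $x\le\eta/4$, the term $\eta$ suffices.
- If $x>1/2$, the term $j=0$ is at least $x^2\ge x/2$.
- Otherwise some $j\le J$ satisfies $1/4<2^jx\le1/2$. Then $|1-\lambda^{-2^j}|\ge|(1+s)^{2^j}-1|\ge2^jx-(2^jx)^2\ge2^jx/2$, so term $j$ is at least $x/16$.

**Step 4: conclusion.** Let $Y^2=\mathbb E[(x+\eta)^2\|\hat\zeta\|^2]$. Pair (B.5) with $\chi\hat\zeta$ and take real parts. By (B.6)–(B.8) and Cauchy–Schwarz,

$$Y^2/144\le11\,Y\big(\|b\|_\rho+\alpha\|e\|_\rho\big).$$

Since $\rho^2-(1-\omega_j)^2\ge(7/8)^2\omega_j$, we have $\|b\|_\rho\le\frac87R\sum_j\sqrt{\omega_j}\le4R$.

Next, $\|\Delta_1\|\le\|\zeta_1\|+R$ and $\Delta_t=\zeta_t-\zeta_{t-1}$ for $t\ge2$. As $|1-\lambda^{-1}|=x/\rho$, inequality (B.1) gives $\|e\|_\rho\le\frac87\Lambda L(Y+R)$.

With $\alpha\Lambda L=1/4000$, these estimates yield $Y\le6336R+\frac12(Y+R)$, so $Y\le13000R$. Finally, $\eta\rho^{-t}\|\zeta_t\|\le Y$ for every $t\ge1$. ∎

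## C Proofs in Section 4

### C.1 Proof of Theorem 4.1: optimal exponents

The upper bounds follow from Theorem 3.1 with $\alpha_i=1/(\Lambda L)$, from Theorem 3.2(a), and from Theorem 3.4 together with Appendix A.2.

For the lower bounds we keep the notation of Appendix B.3. Thus $L=4$, and $\mu=4/\kappa$ is below a small absolute constant. All implied constants are absolute. Take any method with exponent $r<1$ on the class in question, and put $\varepsilon=1-r$. Then

$$\text{no linear game in the class has a root }\lambda=1+s\text{ with }\operatorname{Re}s>-\varepsilon.\tag{C.1}$$

**Step 1: decoupled games.** The games $A=\sigma I$ with $\sigma\in[\mu,4]$ belong to all three classes. By (C.1), $P_i+\sigma Q_i$ has no zero in the half-plane $\operatorname{Re}s>-\varepsilon$. Consequently

$$\psi_i(s)=\frac{P_i+\mu Q_i}{P_i+4Q_i}(1+s)$$

is holomorphic there and omits $(-\infty,0]$, and $\psi_i(0)=\mu/4$.

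The principal square root of $\psi_i$ has positive real part. The map $s\mapsto s/(s+2\varepsilon)$ sends the half-plane onto the unit disc, so the Schwarz lemma gives

$$\left|\frac{\psi_i(s)}{\psi_i(0)}\right|^{1/2}\le\frac{|s+2\varepsilon|+|s|}{|s+2\varepsilon|-|s|}\le\frac{(|s|+\varepsilon)^2}{\varepsilon(\operatorname{Re}s+\varepsilon)}.$$

Put $N=\mu^{-1/10}$ and

$$\Omega=\{s:\operatorname{Re}s\ge-\varepsilon/2,\ |s|\le\varepsilon N\}.$$

On $\Omega$ we obtain $|\psi_i|\le\mu(1+|s|/\varepsilon)^4\le1/2$. In particular $Q_i\ne0$ there, since a zero of $Q_i$ would give $\psi_i=1$. Moreover, $P_i/Q_i+\mu=(4-\mu)\psi_i/(1-\psi_i)$. The matrix

$$D(s)=\operatorname{diag}\big((P_i/Q_i)(1+s)+\mu\big)_{i\le m}$$

is therefore holomorphic near $\Omega$ and satisfies

$$D(0)=\mu I,\qquad\|D(s)\|\le8\mu(1+|s|/\varepsilon)^4\quad\text{on }\Omega.\tag{C.2}$$

By (2.2), for $s\in\Omega$ the game $\mu I+A$ has the root $1+s$ whenever $D(s)+A+s\mathcal T(A)$ is singular.

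**Step 2: the factor $\log n$.** Consider the game $\mu I+H$, with $H=H_0$ for $\mathcal Z$ and $H=H_+$ for $\mathcal P$ or $\mathcal M$. In both cases $|\ell(H)|\ge\gamma$.

Suppose that $\delta:=50\mu/\gamma\le\varepsilon/2$. On $|s|\le\delta$, (C.2) gives $\|D(s)\|\le41\mu$. Since $\gamma\ge c\Lambda_m$, the matrix $X(s)=D(s)+s\mathcal T(H)$ has norm $O(\mu)$. By (B.2), on the circle $|s|=\delta$,

$$|\varphi(X(s))-\ell(H)s|\le41\mu+O(\mu^2)<50\mu\le|\ell(H)s|.$$

By Rouché's theorem, $\varphi(X(s))$ has a zero inside the circle. This contradicts (C.1). Hence

$$\varepsilon<100\mu/\gamma.\tag{C.3}$$

Taking $m$ to be the largest odd number not exceeding $n$ gives $\gamma\ge c\log n$. This proves the lower bounds for $\mathcal P$ and $\mathcal Z$.

**Step 3: the factor $\log\kappa$.** Now let the class be $\mathcal M$, and fix $s\in\Omega$. By (C.2) and (C.3),

$$\|D(s)\|+\Lambda_m|s|+\mu=O(\mu^{3/5}).$$

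Lemma B.3 therefore applies with $D=D(s)$, $\delta=\mu$ and either $H_+$ or $H_-$.

If $\operatorname{Re}y\le-\mu$, the resulting $w$ has $\operatorname{Re}w\ge0$. The game $\mu I+H_\pm+B(w)$ then belongs to $\mathcal M$ and has the root $1+s$, contradicting (C.1). Thus $\operatorname{Re}y>-\mu$ for both signs, which says that

$$\operatorname{Re}\Phi(s)>\gamma|\operatorname{Im}s|\quad\text{on }\Omega,\qquad\Phi(s):=u^*D(s)u-(1-1/m)s+\mu.\tag{C.4}$$

So $\operatorname{Re}\Phi$ is positive and harmonic on $\Omega$, and $\Phi(0)=2\mu$.

In the variable $\xi=s+\varepsilon/2$, the set $\Omega$ contains the half-disc $\{\operatorname{Re}\xi\ge0,\ |\xi|\le R\}$ with $R=\varepsilon N/2$. The Poisson kernel of this half-disc, at the real interior point $x=\varepsilon/2$ and the boundary point $\mathrm it$, is

$$\frac x\pi\left(\frac1{x^2+t^2}-\frac{R^2}{R^4+x^2t^2}\right).$$

For $\varepsilon\le t\le R/2$ it is at least $\varepsilon/(8\pi t^2)$. Put $\Psi(t)=\operatorname{Re}\Phi(-\varepsilon/2+\mathrm it)$. The rest of the boundary contributes a nonnegative amount to $\Phi(0)$, so

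$$\int_\varepsilon^{\varepsilon N/4}\frac{\Psi(t)}{t^2}\,dt\le\frac{16\pi\mu}\varepsilon.\tag{C.5}$$

By (C.4), $\Psi(t)\ge\gamma t$ on this interval. With the same choice of $m$ as in Step 2,

$$\tau=\frac1\varepsilon\ge\frac{\gamma\ln(N/4)}{16\pi\mu}\ge c\,\kappa\log\kappa\,\log n.\qquad∎$$

### C.2 Proof of Theorem 4.2: bounded memory

We use Appendix C.1 with $m=3$. Then $\Phi$ is a real rational function of degree at most $d=3k+1$. Hence $\Psi$ is a nonzero rational function of $t^2$ of degree at most $d$. We can write

$$\Psi(t)=C\prod_l(t^2-c_l)^{\pm1},$$

with at most $2d$ factors and $c_l\in\mathbb C$.

Put $\Theta=(N/4)^{1/(2d+1)}$, so that $\Theta\ge c\,\kappa^{1/(90k)}$. It suffices to prove $\tau\ge c_k\kappa\Theta$. If $\Theta<16$, this follows from (C.3), so assume $\Theta\ge16$.

Divide $[\varepsilon,\varepsilon N/4]$ into $2d+1$ intervals whose endpoints have ratio $\Theta$. One of them, say $[t_0,\Theta t_0]$, contains none of the numbers $|c_l|^{1/2}$ in its interior. Throughout $I=[2t_0,\Theta t_0/2]$, each factor $|t^2-c_l|$ is within a factor $4/3$ of $t^2$ if $|c_l|^{1/2}\le t_0$, and of $|c_l|$ otherwise. There are therefore $C'>0$ and an *odd* integer $p$ such that

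$$2^{-d}C't^p\le\Psi(t)/t\le2^dC't^p\qquad(t\in I).$$

By (C.4), $\Psi(t)/t\ge\gamma$ at both endpoints of $I$. If $p\ge1$, comparison with the left endpoint gives

$$\Psi(t)/t\ge4^{-d}\gamma\,\Theta/8$$

on $[\Theta t_0/4,\Theta t_0/2]$. If $p\le-1$, comparison with the right endpoint gives the same bound on $[2t_0,4t_0]$. Restricting the integral in (C.5) to that interval yields

$$\frac{4^{-d}\gamma\,\Theta\ln2}8\le\frac{16\pi\mu}\varepsilon.$$

Hence $\tau=1/\varepsilon\ge c_k\kappa\Theta$, as required. ∎
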